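\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A short proof of the generalization bound for infoGAN,\\ with a necessary correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The infoGAN objective without latent code is a minimax problem with a penalty on the generator. The main theorem of Hasan and Muia states two upper bounds for the difference between its empirical and population values. The first bound is false as printed. This paper proves the second bound at full strength, together with a corrected first bound, and shows that the correction is needed. The proof fixes one generator and then runs one induction over the sample, which does the work of both symmetrization and McDiarmid's inequality. It needs no ghost sample, no symmetry of the function classes, and no uniform estimate over generators. It also halves the coefficients of the discriminator and composition complexities. Explicit rates follow for two-layer networks with Lipschitz or non-decreasing activation functions.
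\end{abstract}

\section{Introduction}

A generative adversarial network (GAN) \cite{GAN} trains a generator against a discriminator that tries to separate generated samples from data. InfoGAN \cite{Info} adds a mutual information term to this game. Since training uses finite samples, one wants to know how far the empirical value of the game can lie from its population value.

Arora et al.\ \cite{Arora} studied generalization for the neural net distance. Zhang et al.\ \cite{Zhang} gave a bound involving only the Rademacher complexity of the discriminators. Ji and Liang \cite{JL} treated the case where both distributions are sampled, and Birrell \cite{Birrell} treated nonlinear objectives. Hasan and Muia \cite{HM} obtained from infoGAN an objective with a generator penalty, and their main result, \cite[Theorem 3.1]{HM}, states two bounds for it. One of the two contains negative terms and is false, so it cannot be proved as written. We prove the other as stated and repair the false one.

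The proof in \cite{HM} appeals three times, through \cite{Zhang}, to the classical Rademacher deviation bound \cite{Kolt,BM}. The simplest earlier proof of that bound known to us has two parts. McDiarmid's inequality \cite{McD}, itself proved by a martingale induction, compares a supremum with its mean. Symmetrization with a ghost sample then bounds the mean. This is also the route formalized in \cite{Lean}. In the proof below, the induction starts at the Rademacher complexity instead of the mean, and one line of convexity replaces the second part.

The ingredients have earlier sources. The quantity on which we induct is an i.i.d.\ analogue of the conditional sequential Rademacher complexity, which Rakhlin, Shamir and Sridharan \cite{RSS} use as a potential in online learning and control one round at a time. The exponential estimate is Hoeffding's lemma \cite{Hoeffding}, for which we include the variance proof found in \cite{BLM}. Testing an empirical minimum at a population minimizer is standard in stochastic programming; see, for example, \cite{MMW}. Our contribution is the shorter argument assembled from these ideas and the corrected statement.

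The paper is arranged as follows:
\begin{itemize}
\item Section 2 defines the population and empirical objectives.
\item Section 3 refutes the printed first bound, states the corrected theorem, and proves it from first principles.
\item Section 4 applies the theorem to two-layer networks.
\item Section 5 concludes.
\end{itemize}

\section{Objective Function without Latent Code}

Let $X_1,\dots,X_n$ be i.i.d.\ data with law $\mu$, and let $Z_1,\dots,Z_m$ be i.i.d.\ noise variables with law $\nu$. The two samples need not be independent of each other. Write $\mu_n$ and $\nu_m$ for the empirical measures, and $\mu f$ for the integral of $f$ against $\mu$.

Let $D$ and $G$ be nonempty classes of measurable real-valued functions, the discriminators and the generators. Each discriminator is defined on a set containing the data and all generator outputs. As usual, the suprema and infima below are assumed measurable, which is automatic for countable classes. For $\lambda\ge0$, the three objectives of \cite{HM} are
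\begin{align}
d_I(D,G)&=\inf_{g\in G}\sup_{f\in D}\big[\mu f-\nu(f\circ g+\lambda g)\big],\label{pop}\\
d_I(\hat D,\hat G)&=\inf_{g\in G}\sup_{f\in D}\big[\mu_n f-\nu_m(f\circ g+\lambda g)\big],\label{emp}\\
d_I(\hat D,G)&=\inf_{g\in G}\sup_{f\in D}\big[\mu_n f-\nu(f\circ g+\lambda g)\big].\label{semi}
\end{align}
The display for \eqref{emp} in \cite{HM} interchanges $n$ and $m$ in two places. We read each sum there as an average over its own sample.

For a class $H$ and an i.i.d.\ sample $Y_1,\dots,Y_N$, the Rademacher complexity is normalized as in \cite{HM,Zhang}:
\[
\R_N(H)=\E\sup_{h\in H}\frac2N\sum_{i=1}^N\tau_i h(Y_i)\ \ge 0.
\]
Here the $\tau_i$ are independent uniform signs, independent of the sample. We use the data sample for $D$. We use the noise sample for $G$, for $D\circ g=\{f\circ g:f\in D\}$, and for $D\circ G=\bigcup_{g\in G}D\circ g$. Our $\R_m(D\circ G)$ is written $\R_{mn}(D\circ G)$ in \cite{HM}. Finally, for $0<\delta<1$, put
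\[
\eps_N=\sqrt{\frac{\log(1/\delta)}{2N}}.
\]

\section{Bound of Objective Function Difference}

Suppose that $\|f\|_\infty\le Q_x$ for $f\in D$ and $\|g\|_\infty\le Q_z$ for $g\in G$. For symmetric classes, \cite[Theorem 3.1]{HM} asserts that, with probability at least $1-2\delta$,
\begin{align}
d_I(\hat D,\hat G)-d_I(D,G)&\le 2\R_n(D)+2\R_m(D\circ G)-2\R_m(G)\notag\\
&\qquad+2Q_x\eps_n-2Q_z(1+\lambda)\eps_m,\label{old1}\\
d_I(\hat D,G)-d_I(D,G)&\le 2\R_n(D)+2Q_x\eps_n.\label{old2}
\end{align}
Inequality \eqref{old1} is false. Take any classes, with $Q_z>0$, and fix $n,m$ such that $Q_x/\sqrt n<(1+\lambda)Q_z/\sqrt m$. The left side is at least $-4Q_x-2\lambda Q_z$, while the right side tends to $-\infty$ as $\delta\to0$. Hence, for all small $\delta$, inequality \eqref{old1} fails for every sample.

The following theorem strengthens \eqref{old2} and corrects \eqref{old1}.

\begin{theorem}\label{main}
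Suppose that $\|f\|_\infty\le Q_x$ for $f\in D$ and $\|g\|_\infty\le Q_z$ for $g\in G$. Let $Q$ be any number such that each $f\circ g$ takes its values in some interval of length $2Q$; the choice $Q=Q_x$ is always allowed. Then, with probability at least $1-2\delta$, both
\begin{equation}\label{new1}
d_I(\hat D,\hat G)-d_I(D,G)\le \R_n(D)+\sup_{g\in G}\R_m(D\circ g)+2Q_x\eps_n+2(Q+\lambda Q_z)\eps_m
\end{equation}
and
\begin{equation}\label{new2}
d_I(\hat D,G)-d_I(D,G)\le \R_n(D)+2Q_x\eps_n.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: one induction.} Let $Y_1,\dots,Y_N$ be i.i.d., and let $H$ be a uniformly bounded class in which each function takes values in an interval of length $2c$. Write $\bar h=\E h(Y_1)$. We show that, with probability at least $1-\delta$,
\begin{equation}\label{dev}
\sup_{h\in H}\frac1N\sum_{i=1}^N\big(h(Y_i)-\bar h\big)\le\R_N(H)+2c\,\eps_N.
\end{equation}
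The left side vanishes if $c=0$, so assume $c>0$. Define
\[
W_k=\E\bigg[\sup_{h\in H}\Big\{\sum_{i\le k}\big(h(Y_i)-\bar h\big)+2\sum_{i>k}\tau_ih(Y_i)\Big\}\,\bigg|\,Y_1,\dots,Y_k\bigg].
\]
Then $W_0/N=\R_N(H)$, and $W_N/N$ is the left side of \eqref{dev}.

Fix $k\ge1$ and the values of $Y_1,\dots,Y_{k-1}$, and let $\E'$ average over all remaining variables and signs. Let $a_h$ be the sum of the terms in braces with $i\ne k$; it involves neither $Y_k$ nor $\tau_k$. A supremum of averages is at most the average of the suprema. Using this twice,
\begin{align}
\E'W_k=\E'\sup_h\{a_h+h(Y_k)-\bar h\}
&\le\tfrac12\E'\sup_h\{a_h+2h(Y_k)\}+\tfrac12\E'\sup_h\{a_h-2\bar h\}\notag\\
&\le\tfrac12\E'\sup_h\{a_h+2h(Y_k)\}+\tfrac12\E'\sup_h\{a_h-2h(Y_k)\}\notag\\
&=W_{k-1}.\label{key}
\end{align}
The two halves in the second line correspond to the two values of $\tau_k$.

Changing $Y_k$ moves each expression under the supremum in $W_k$ by at most $2c$. So $W_k$, as a function of $Y_k$, lies in an interval of length $2c$, and its variance under any law for $Y_k$ is at most $c^2$. The second derivative of $\psi(t)=\log\E'e^{tW_k}$ is such a variance, for the law reweighted by $e^{tW_k}$. Since $\psi(0)=0$ and $\psi'(0)\le W_{k-1}$ by \eqref{key},
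\[
\E'e^{tW_k}\le e^{tW_{k-1}+t^2c^2/2}\qquad(t\ge0).
\]
Induction on $k$ gives $\E e^{t(W_N-W_0)}\le e^{Nt^2c^2/2}$. Markov's inequality with $t=2\eps_N/c$ now yields
\[
\mathbb P(W_N-W_0>2cN\eps_N)\le e^{-2N\eps_N^2}=\delta,
\]
which proves \eqref{dev}.

\smallskip
\emph{Step 2: one generator.} Given $\eta>0$, choose a nonrandom $g\in G$ that comes within $\eta$ of the infimum in \eqref{pop}. Put
\[
A=\sup_{f\in D}(\mu_n-\mu)f,\qquad B=\sup_{f\in D}(\nu_m-\nu)(-f\circ g-\lambda g).
\]
Inserting this $g$ in \eqref{emp} and \eqref{semi} gives
\[
d_I(\hat D,\hat G)-d_I(D,G)\le A+B+\eta,\qquad d_I(\hat D,G)-d_I(D,G)\le A+\eta.
\]
Bound $A$ by \eqref{dev} with $H=D$ and $c=Q_x$. Bound $B$ by \eqref{dev} with $H=\{-f\circ g-\lambda g:f\in D\}$ and $c=Q+\lambda Q_z$. The latter class has complexity $\R_m(D\circ g)$, because the signs are symmetric and $\sum_j\tau_jg(Z_j)$ is a mean-zero term that does not involve $f$.

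Thus \eqref{new1} and \eqref{new2}, with $\eta$ added on the right, hold together with probability at least $1-2\delta$. These events decrease as $\eta\downarrow0$, and passing to the limit proves the theorem.
\end{proof}

\begin{remark}[Comparison with the printed theorem]
Since $\R_n(D)\ge0$, inequality \eqref{new2} implies \eqref{old2}. For the other bound, note that $\sup_g\R_m(D\circ g)\le\R_m(D\circ G)$. The proof in \cite{HM} uses $Q_z$ as a bound for the compositions $f\circ g$. Whenever that is valid, we may take $Q=Q_z$, and \eqref{new1} then implies \eqref{old1} with both minus signs on the right changed to plus signs. The term $\R_m(G)$ can even be omitted. Since symmetry was not used, the choice $G=\{g\}$ also covers the reading of \cite{HM} in which the generator is held fixed.
\end{remark}

\begin{remark}[Both negative terms must go]
Changing only the last sign in \eqref{old1} is not enough. Let $D=\{0\}$, let $\nu$ be uniform on $M$ points, and let $G$ consist of all $\{\pm1\}$-valued functions on these points. Take $Q_x=Q_z=1$. Both objectives equal $-\lambda$, so their difference is $0$. On the other hand, $\R_m(G)\to2$ as $M\to\infty$, because the $Z_j$ are distinct with probability tending to one. For fixed $\delta<1/2$, large $n=m$, and then large $M$, the right side would still be negative.
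\end{remark}

\begin{remark}[The corrected coefficient is optimal]
Under the hypotheses of \cite{HM}, the number $Q_x+\lambda Q_z$ in the last term of \eqref{new1}, with $Q=Q_x$, cannot be lowered. Let $Q_x,Q_z>0$ and $0<\theta<1$. Take $X_i\equiv Q_z$ and $Z_j$ uniform on $\{\pm1\}$, with sample mean $\bar Z$. Let $g(1)=Q_z$ and $g(-1)=-\theta Q_z$. Let $f$ equal $Q_x$ at the point $Q_z$ and $-Q_x$ elsewhere. Set $D=\{\pm f\}$, $G=\{\pm g\}$, and
\[
b=\lambda Q_z(1-\theta)/2,\qquad s=Q_x+\lambda Q_z(1+\theta)/2.
\]
Evaluating the two generators gives
\[
d_I(D,G)=Q_x-b,\qquad d_I(\hat D,\hat G)=\min\{Q_x-b-s\bar Z,\ 2Q_x+b+(s-Q_x)\bar Z\}.
\]
The difference therefore equals $-s\bar Z$ with probability tending to one as $m\to\infty$.

Suppose that, for all $n,m,\delta$, this difference is bounded with probability at least $1-2\delta$ by
\[
K\big(\R_n(D)+\R_m(D\circ G)+\R_m(G)+\eps_n\big)+2a\,\eps_m,
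\]
with constants $K,a\ge0$. The classes are finite, so their complexities are $O(N^{-1/2})$ at sample size $N$. Let $n=m^2\to\infty$. By the central limit theorem, there is a constant $C$ such that a standard normal variable $\xi$ satisfies
\[
\mathbb P\big(s\xi>C+a\sqrt{2\log(1/\delta)}\big)\le2\delta\qquad\text{for all }\delta.
\]
The left side is $\delta^{a^2/s^2+o(1)}$ as $\delta\to0$, so $a\ge s$. Letting $\theta\to1$ gives $a\ge Q_x+\lambda Q_z$. In particular, the value $(1+\lambda)Q_z$ is too small when $Q_z<Q_x$, even with the signs corrected.
\end{remark}

\section{Application in a Two-Layer Network}

The quantity $\R_m(D\circ g)$ is the complexity of $D$ under the law of $g(Z_1)$. A single distribution-free estimate for $D$ therefore controls both complexity terms in Theorem \ref{main}.

\subsection{Formation of Two-Layer Network}

The generators in \eqref{pop} are real-valued, so we take real data, say in $[0,1]$. Let $V\ge1$, and let $s_1,s_2:\mathbb R\to[0,1]$ be activation functions. The discriminators, defined on $[-V,V]$, are
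\begin{equation}\label{net}
D=\Big\{x\mapsto w_0+\sum_{i=1}^lw_is_1(v_ix+b_i):\ l\in\mathbb N,\ \sum_{i=0}^l|w_i|\le V,\ |v_i|+|b_i|\le V\Big\}.
\end{equation}
The class $G$ is formed in the same way, with activation $s_2$ and a noise input of any dimension. We bound the sum of the absolute output weights, as in \cite{AB}. Bounding each weight separately while leaving the width free, as in \cite{HM}, does not in general give a uniformly bounded class. With \eqref{net} we may take $Q=Q_x=Q_z=V$.

\subsection{Bound for Lipschitz and Non-Decreasing Activation Functions}

Both cases follow from the classical summation by parts argument for functions of bounded variation.

\begin{lemma}\label{bv}
Suppose that every $h\in H$ is bounded in absolute value by $V$ and has total variation at most $T$ on an interval. Then $\R_N(H)\le4(V+T)/\sqrt N$ for every law on that interval.
\end{lemma}

\begin{proof}
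Condition on the sample and label it so that $y_1\le\dots\le y_N$. With $S_k=\tau_1+\dots+\tau_k$,
\[
\sum_{i=1}^N\tau_ih(y_i)=S_Nh(y_N)-\sum_{k<N}S_k\big(h(y_{k+1})-h(y_k)\big)\le(V+T)\max_k|S_k|.
\]
Doob's $L^2$ inequality gives $\E\max_kS_k^2\le4\E S_N^2=4N$, so $\E\max_k|S_k|\le2\sqrt N$. Multiplying by $2/N$ proves the claim.
\end{proof}

\begin{corollary}
For the networks above, put $K=12V^3$ if $s_1$ is $1$-Lipschitz, or $K=8V$ if $s_1$ is non-decreasing. With probability at least $1-2\delta$,
\begin{align*}
d_I(\hat D,\hat G)-d_I(D,G)&\le\frac K{\sqrt n}+\frac K{\sqrt m}+2V\eps_n+2V(1+\lambda)\eps_m,\\
d_I(\hat D,G)-d_I(D,G)&\le\frac K{\sqrt n}+2V\eps_n.
\end{align*}
\end{corollary}

\begin{proof}
In the first case, each $f\in D$ is $V^2$-Lipschitz, so its variation on $[-V,V]$ is at most $2V^3$. In the second case, each hidden unit is monotone with values in $[0,1]$, so the variation of $f$ is at most $V$. Apply Lemma \ref{bv} to the laws of $X_1$ and $g(Z_1)$, and substitute in Theorem \ref{main}.
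\end{proof}

\begin{remark}
The generator enters these bounds only through its range. Its width, activation function and noise dimension play no role.
\end{remark}

\section{Conclusion}

The second inequality of \cite[Theorem 3.1]{HM} holds with half the stated complexity term and without symmetry. The first is false as printed, and \eqref{new1} replaces it. Both valid bounds follow from one induction and the choice of one generator. Fixing the generator is possible because the theorem bounds the empirical value from above. A bound in the opposite direction must deal with a generator that depends on the sample, and is not claimed here.

\end{document}
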